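# Passive Linear Circuits Approximate Nonlinear Feedback Semiglobally in Weakly Coupled Electromechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that nonlinear controllers for weakly coupled electromechanical systems can be replaced by a passive, linear, time-invariant circuit and a precomputed source. The plant is any smooth port-Hamiltonian model with quadratic coupling energy and a fully actuated electrical part. Given a locally Lipschitz feedback law, a compact set of initial states and a tolerance, we construct a circuit, started at rest, under which the mechanical motion stays within the tolerance of the motion produced by the feedback. This holds on bounded time intervals. It holds for all time if the feedback motions converge to a uniformly asymptotically stable solution contained in a compact set, periodic or not. Feedback from electrical variables needs no further hypothesis. Full-state feedback needs an observability condition, which holds whenever the capacitance or inductance matrix determines the position. As an application, a magnetically levitated body is regulated, to any accuracy, from every compact set of states from which contact can be avoided. These are existence results for the ideal lumped model: circuit order, frequencies and amplitudes are unrestricted, and only the mechanical motion is reproduced.

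**Keywords:** Electromechanical systems, Port-Hamiltonian systems, Control by interconnection, Trajectory tracking, Sensorless control.

## 1 Introduction

In electrostatic actuators and magnetic suspensions, the input reaches the mechanical subsystem only through a position-dependent capacitance or inductance. This weak coupling is a known obstacle for energy-based control. Energy shaping with the natural interconnection fails for magnetic levitation [2], and the Casimir-based design of [3] leaves the transient of an electrostatic actuator unchanged.

The usual remedy is nonlinear state feedback that creates an artificial coupling [4]. Javanmardi, Borja, Yazdanpanah and Scherpen [1] give explicit laws of this kind for regulation and tracking in two classes of plants, and they shape the transient with a velocity-dependent coupled damping term. Observers can replace the mechanical sensors [5], but the controller is then still active and nonlinear.

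A different line of work uses resonators driven by alternating sources. Examples are tuned-circuit levitation [6], resonant drives that extend the travel beyond pull-in [7], and optical springs and cavity cooling [9]. The closest result known to us is that of Corbitt et al. [8], who use two tones to give a mirror both stiffness and damping near an operating point. Slim and Verhagen [10] induce tunable nonlinearities and suggest that arbitrary nonlinear Hamiltonians could be engineered through the drive spectrum. Driven linear wave systems have also been used for computation [11, 12]. These works do not determine which nonlinear closed loops a passive circuit can produce.

This paper answers that question for the whole model class of [1]. The contributions are the following.

- A passive linear time-invariant circuit, started at rest and driven by an open-loop source, approximates the mechanical motion produced by any locally Lipschitz dynamic feedback from the electrical variables. The approximation is uniform on compact sets of initial states and bounded time intervals. Under an observability condition, the same holds for full-state feedback (Theorem 1).
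- If the feedback motions converge to a uniformly asymptotically stable solution contained in a compact set, one finite circuit achieves this for all time (Theorem 2). The entire nonlinear transient is retained, on any compact part of the domain of attraction.
- We apply the results to both devices studied in [1]. For magnetic levitation, the admissible set of initial states is the largest possible.

A passive linear circuit can neither amplify power nor multiply signals, so the construction obtains both operations from the plant. A very small force makes the body vibrate. The vibration transfers energy from the source into a family of resonators, and the subsequent motion releases that energy as a much larger impulse, proportional to the square of the small force. Repeated squaring produces polynomials.

We borrow the envelope description of resonators from optomechanics [9] and averaging from vibrational control [13]. The use of the Stone–Weierstrass theorem for operators with memory follows [14]. Enlarging the available inputs by repeated quadratic interactions is the idea of the saturation method [15].

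Sections 2 and 3 introduce the controllers, the plant and the main theorems. Section 4 reduces the design to envelopes, Section 5 constructs the amplifier, and Section 6 uses it to synthesize nonlinear impulses. Section 7 proves the theorems, Section 8 treats the applications, and Section 9 concludes.

*Notation.* $\mathbb S_+$ is the cone of positive semidefinite $n_{\tt e}\times n_{\tt e}$ matrices, $|\cdot|$ is the Euclidean or operator norm, and $^*$ is the conjugate transpose. The constant $C$ may change from line to line. Whenever a second derivative appears, the first derivative is absolutely continuous on the interval concerned and the relation holds almost everywhere.

## 2 Preliminaries

**Definition 1.** A *passive linear controller* is a system

$$
\dot\zeta=(J_{\tt c}-R_{\tt c})Q_{\tt c}\zeta+G_{\tt c}y,\qquad 
u=-G_{\tt c}^\top Q_{\tt c}\zeta-K_{\tt c}y+u_0(t),\qquad \zeta(0)=0. \tag{1}
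$$

Here $\zeta$ is finite-dimensional, all matrices are constant, $J_{\tt c}=-J_{\tt c}^\top$, and $R_{\tt c},Q_{\tt c},K_{\tt c}\succ0$. The source $u_0$ is smooth, bounded and independent of the plant state.

For $u_0=0$, (1) is a strictly passive port-Hamiltonian system. The transfer matrices constructed below are sums of terms $ww^\top Z(s)$, with $w$ real and $Z$ scalar, rational and positive real. By the Bott–Duffin theorem [16], each such $Z$ is the impedance of an RLC one-port. Our controllers can therefore be built from resistors, inductors, capacitors and ideal transformers. No transformer is needed for a single port.

## 3 Modeling and Problem Formulation

We consider the model of [1],

$$
\begin{aligned}
\dot q&=\nabla_p\mathcal H,\qquad \dot p=-\nabla_q\mathcal H-R_{\tt m}\nabla_p\mathcal H,\\
\dot x&=(J_{\tt e}-R_{\tt e})\Psi(q)x+G_{\tt e}u,\qquad y=G_{\tt e}^\top\Psi(q)x,\\
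\mathcal H&=\tfrac12p^\top M^{-1}(q)p+V(q)+\tfrac12x^\top\Psi(q)x .
\end{aligned}\tag{2}
$$

The position ranges over an open set $\mathcal Q\subseteq\mathbb R^{n_{\tt m}}$, and $x\in\mathbb R^{n_{\tt e}}$ collects charges or fluxes. The maps $M\succ0$, $\Psi\succ0$ and $V$ are smooth. Moreover, $J_{\tt e}=-J_{\tt e}^\top$, $R_{\tt m},R_{\tt e}\succeq0$, and $G_{\tt e}$ is invertible. The dimensions are arbitrary.

With $z=(q,\dot q)$, the mechanical equations take the form

$$
\ddot q=f(z)+g(q)[X],\qquad g(q)[X]\triangleq-\tfrac12M^{-1}(q)\nabla_q\operatorname{tr}(X\Psi(q)), \tag{3}
$$

where $f$ is smooth and $X=xx^\top$.

### 3.1 Target closed-loop system

The behavior to be reproduced is

$$
\ddot q=f(z)+g(q)\big[\mathsf X(t,\chi,Y(z))\big],\qquad \dot\chi=F(t,\chi,Y(z)), \tag{4}
$$

where $Y(z)$ is the measurement and $\mathsf X$ takes values in $\mathbb S_+$. The maps $\mathsf X$ and $F$ are continuous. On compact sets of $(\chi,Y)$ they are bounded and Lipschitz, uniformly in $t\ge0$.

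**Assumption 1.** One of the following holds.

(a) $Y(z)=\Psi(q)$.

(b) $Y(z)=z$, and (3) is observable in the following sense. For each compact set of states and each sufficiently small $\Delta>0$, there is a continuous input $X_0:[0,\Delta]\to\mathbb S_+$ with $|X_0|\le\Delta$ under which distinct initial states in that set produce distinct outputs $\Psi(q(\cdot))$ on $[0,\Delta]$.

A static or dynamic feedback for (2) that uses $t$, $x$ and $Y(z)$ gives a closed loop of the form (4): let $\chi$ consist of $x$ and the controller state, and let $\mathsf X=xx^\top$. Case (a) therefore covers feedback from $x$ and $y$, and case (b) covers state feedback. Laws in which $\mathsf X$ has higher rank are also allowed.

The condition in (b) holds with $X_0=0$ when $\Psi$ is injective. It also holds when $M$ is constant, $V$ is quadratic, $\Psi$ is affine, and the unforced linear mechanical system is observable from $\Psi$. The latter case includes plants with one port and many modes.

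### 3.2 Main results

Fix $\chi_0$ and a compact set $\mathcal D\subset\mathcal Q\times\mathbb R^{n_{\tt m}}$. For $z_0\in\mathcal D$, let $z_{\tt d}(t;z_0)$ be the mechanical part of the solution of (4) that starts from $(z_0,\chi_0)$ at $t=0$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that these solutions exist on $[0,T]$. For all $\varepsilon,r_0>0$ there is a passive linear controller such that the solution of (1)–(2) exists on $[0,T]$ and satisfies there*

$$
|z(t)-z_{\tt d}(t;z(0))|\le\varepsilon \tag{5}
$$

*whenever $z(0)\in\mathcal D$ and $|x(0)|\le r_0$.*

**Theorem 2.** *Let Assumption 1 hold. Let $(z^\star,\chi^\star)$ be a uniformly asymptotically stable solution of (4) that stays in a compact subset of the state space. Suppose that every solution from $\mathcal D\times\{\chi_0\}$ exists for all $t\ge0$ and converges to it. For all $\varepsilon,r_0>0$ there is a passive linear controller such that (5) holds for all $t\ge0$, whenever $z(0)\in\mathcal D$ and $|x(0)|\le r_0$. All closed-loop signals are bounded.*

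**Remark 1.** Some observability is necessary in case (b). If no input of (3) distinguishes two initial states, then any controller (1) produces the same $\Psi(q(t))$ from both. A state feedback that makes these outputs differ cannot be approximated.

## 4 Envelope Description of the Circuit

Fix a compact set $\mathcal Q_0\subset\mathcal Q$ and $\Lambda>0$, and put $\mathcal C_0=\mathcal Q_0\times\{|\dot q|\le\Lambda\}$. A *path* is a $\Lambda$-Lipschitz curve $q:\mathbb R\to\mathcal Q_0$. Curves given on an interval are extended by constants.

**Definition 2.** A *band* is a complex linear system

$$
\dot a=Aa+i\,b\,v^\top\Psi(q(t))\,\xi+\tilde s(t),\qquad \xi=v\,b^\top a+s(t), \tag{6}
$$

with $A+A^*\prec0$ and real vectors $b,v$. The sources $s,\tilde s$ are smooth and bounded, with bounded derivatives. The sources and the state vanish before some time. A *bank* is a finite family of bands, and its *output* is

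$$
X[q](t)=\tfrac12\sum_k\operatorname{Re}(\xi_k\xi_k^*)\in\mathbb S_+ .
$$

Without sources, $\frac{d}{dt}|a|^2=a^*(A+A^*)a$ along every path. A band is therefore exponentially stable, uniformly over paths. Consequently, $X[q]$ is causal, uniformly bounded, and Lipschitz in $q$ for the supremum norm. The outputs of banks add when the banks are joined.

**Lemma 1.** *Let $\mathcal C\subset\operatorname{int}\mathcal C_0$ be compact and $r_0>0$. There is $D_0$ with the following property. For every bank whose sources vanish for $t\le0$ and every $\delta>0$, there is a passive linear controller such that, if $|x(0)|\le r_0$ and $z\in\mathcal C$ on $[0,t_*]$, then some path $\bar q$, with $\bar z=(\bar q,\dot{\bar q})$, satisfies*

$$
|z-\bar z|\le\delta,\qquad \ddot{\bar q}=f(\bar z)+g(\bar q)\big[X[\bar q]\big]+d\quad\text{on }[0,t_*]. \tag{7}
$$

*Here $|d|\le D_0$, and $\int|d|\le\delta$ over each subinterval of length at most one. The signals $x,\zeta,u$ are bounded independently of $t_*$.*

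*Proof.* Number the bands $k=1,2,\dots$. For $\kappa,\omega>0$ set

$$
\begin{aligned}
\dot\zeta_k&=(ik\omega I+A_k)\zeta_k+2i\,b_kv_k^\top\Psi x+\tilde s_ke^{ik\omega t},\\
G_{\tt e}u&=-\kappa\Psi x+\sum_k\operatorname{Re}(ik\omega\,v_kb_k^\top\zeta_k)+\frac{d}{dt}\sum_k\operatorname{Re}(s_ke^{ik\omega t}).
\end{aligned}
$$

Without sources, the energy $H_{\tt c}=\sum_kk\omega|\zeta_k|^2/4$ satisfies

$$
\dot H_{\tt c}+y^\top u=-\kappa|\Psi x|^2+\sum_k\tfrac{k\omega}4\zeta_k^*(A_k+A_k^*)\zeta_k .
$$

The response to $\tilde s_k$ is an open-loop signal and can be moved into $u_0$. Hence the controller has the form (1), and each band contributes one term of the type described in Section 2.

Put $a_k=e^{-ik\omega t}\zeta_k$, $\xi_k=v_kb_k^\top a_k+s_k$, and $x_0=x-\sum_k\operatorname{Re}(\xi_ke^{ik\omega t})$. Then

$$
\begin{aligned}
\dot a_k&=A_ka_k+2ie^{-ik\omega t}b_kv_k^\top\Psi x+\tilde s_k,\\
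\dot x_0&=(J_{\tt e}-R_{\tt e}-\kappa I)\Psi x-\sum_k\operatorname{Re}\big(v_kb_k^\top(A_ka_k+\tilde s_k)e^{ik\omega t}\big).
\end{aligned}
$$

Along a path, this system is affine in $(a,x_0)$. Its coefficients are trigonometric polynomials in $\omega t$ whose amplitudes are bounded and Lipschitz in $t$, independently of $\omega$ and of the path.

The averaged system consists of (6) and $\dot{\bar x}_0=(J_{\tt e}-R_{\tt e}-\kappa I)\Psi\bar x_0$. Differentiating $\bar x_0^\top\Psi\bar x_0$ gives $|\bar x_0(t)|\le Cr_0e^{-c\kappa t}$ for large $\kappa$, where $C,c>0$ do not depend on $\kappa$ or on the bank. Fix such a $\kappa$.

Subtracting the primitives of the oscillating terms is a change of variables within $O(1/\omega)$ of the identity. It yields the averaged system with an $O(1/\omega)$ perturbation. Since the averaged system is uniformly exponentially stable, the two solutions differ by $O(1/\omega)$ uniformly in time. In particular, $x$ and $\ddot q$ are bounded independently of $\omega$. For large $\omega$, the state $z$ therefore remains in $\mathcal C_0$ until $t_*+2\pi/\omega$.

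Let $\bar q(t)$ be the mean of $q$ over $[t,t+2\pi/\omega]$. Then $z-\bar z$ and $X[q]-X[\bar q]$ are $O(1/\omega)$. The mean of $xx^\top$ over the same interval is $X[q]+\bar x_0\bar x_0^\top+O(1/\omega)$. Averaging (3) gives (7) with $d=g[\bar x_0\bar x_0^\top]+O(1/\omega)$. It remains to take first $\kappa$ and then $\omega$ large. □

## 5 Amplification Through the Mechanical Subsystem

Fix $v\in\mathbb R^{n_{\tt e}}$ and put $\psi=v^\top\Psi(q)v$. Fix a smooth function $\sigma\ge0$ supported in $[\frac13,\frac23]$ with $\int\sigma^2=1$. For a large parameter $\lambda$ define

$$
\tau=\lambda^{-18},\qquad \beta=\lambda^{-12},\qquad \nu=\lambda^3/\tau,\qquad \sigma_\tau(t)=\sigma(t/\tau).
$$

The next lemma gives a bank that detects a ripple of frequency $\nu$ in $\ddot\psi$. The ripple has total impulse $O(\beta)$, whereas the response has impulse of order one.

**Lemma 2.** *Fix $C_0,h,\ell>0$. For each large $\lambda$ there are $\delta_\lambda>0$ and a bank with sources supported in $[0,\tau]$ and output $N(t)vv^\top$. For every path, $N(t)\le o(1)e^{-t}$ for $t\ge h$.*

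*Suppose that on $[0,t_*]$, with $t_*\le\tau$,*

$$
\Big|\ddot\psi-\dot E-\tau^{-1}\big(\beta\sigma_\tau\operatorname{Re}(\alpha e^{i\nu t})+B_1\sigma_\tau+B_2\sigma_\tau^2\big)\Big|\le C_0(1+N). \tag{8}
$$

*Here $\alpha\in\mathbb C$ and $B_1,B_2\in\mathbb R$ are constants of modulus at most $C_0$, and $E$ is absolutely continuous with $E(0)=0$ and $|E|\le\delta_\lambda$. Then:*

*(i) $\int_0^{t_*}N=o(1)$.*

*(ii) If $t_*=\tau$, then $\int_0^hN\le2|\alpha|^2+o(1)$.*

*(iii) If $t_*=\tau$, and either $\dot\psi\ge\ell$ on $[0,h]$ or $\dot\psi\le-\ell$ on $[0,h]$, then $\int_0^hN=|\alpha|^2+o(1)$.*

*All terms $o(1)$ tend to zero as $\lambda\to\infty$, uniformly over these data.*

*Proof.* Steps 1–5 treat a continuum of idealized bands with $E=0$. They use only bounds on the range and the Lipschitz constant of the scalar function $\psi$. Step 6 produces the bank.

**Step 1. The idealized bands.** Let $J$ be a compact interval containing the unit neighborhood of $\psi(\mathcal Q_0)$. Set

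$$
\mu=\lambda/\tau,\qquad c_\lambda=\tfrac\pi4\beta^2\lambda^{-9}\mu^{-3},\qquad \gamma=\tau^2c_\lambda .
$$

Let $s_0$ be a fixed smooth function of $t/\tau$, with values in $[0,1]$, supported in $0<t<\tau$ and equal to one on $[\tau/4,3\tau/4]$. For $r\in J$ define

$$
Z=\gamma-i(\psi-r),\qquad \dot w=-\mu w/Z+\mu s_0,\qquad w(0)=0, \tag{9}
$$

and put

$$
N(t)=\frac{\gamma}{c_\lambda}e^{-2\lambda t}\int_J|w/Z|^2\,dr . \tag{10}
$$

Since $\operatorname{Re}(1/Z)=\gamma/|Z|^2>0$, the homogeneous equation is nonexpansive, and $|w|\le\mu\tau=\lambda$. Also $\int\gamma|Z|^{-2}dr\le\pi$. Thus $N\le\pi\lambda^2c_\lambda^{-1}e^{-2\lambda t}$, which gives the bound for $t\ge h$.

**Step 2. Removing the direct response to the source.** On $[0,t_*]$ write $\psi=\psi_0+\phi$ and $\phi=\phi_1+\phi_2$, where

$$
\ddot\psi_0=\tau^{-1}(B_1\sigma_\tau+B_2\sigma_\tau^2),\qquad \ddot\phi_1=\tau^{-1}\beta\sigma_\tau\operatorname{Re}(\alpha e^{i\nu t}),
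$$

and $\phi_1,\phi_2$ vanish at zero together with their first derivatives. Put

$$
Z_0=\gamma-i(\psi_0-r),\qquad \mathcal T\varphi=-\mu^{-1}(Z_0\varphi)',\qquad \xi_0=\sum_{j=0}^{49}\mathcal T^js_0 .
$$

We have $|Z_0|\le C$ and $|Z_0^{(l)}|\le C\tau^{1-l}$ for $l\ge1$. Hence $|(\mathcal T^js_0)^{(l)}|\le C\lambda^{-j}\tau^{-l}$. It follows that $|\xi_0^{(l)}|\le C\tau^{-l}$, and $\xi_0$ vanishes near $0$ and $\tau$. Because $\mathcal T1=-\dot Z_0/\mu$, we also have

$$
|(\xi_0-1)^{(l)}|\le C\tau^{1-l}\quad\text{on }[\tau/4,3\tau/4]. \tag{11}
$$

Define $U=\mu(w-Z\xi_0)-iZ(\phi\xi_0)'$. Using $Z=Z_0-i\phi$ and $(Z_0\xi_0)'+\mu\xi_0=\mu s_0-\mu\mathcal T^{50}s_0$, we obtain

$$
\dot U=-\mu U/Z+R,\qquad U(0)=0,\qquad R=\mu^2\mathcal T^{50}s_0-i\dot Z(\phi\xi_0)'-iZ(\phi\xi_0)'' . \tag{12}
$$

**Step 3. The output is small while the source is on.** Let $\mathcal I(t)=\int_0^tN$, and work on an initial interval where $\mathcal I\le\tau$. By (8), $\int|\ddot\phi_2|\le C\tau$. Therefore

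$$
\sup|(\phi\xi_0)'|+\int|(\phi\xi_0)''|\le C\beta .
$$

Put $\rho=\psi(0)-r$, so that $iZ=\rho+O(\tau)$. Since $\mu^2\tau\lambda^{-50}=\tau\beta$,

$$
\int|R+\rho(\phi\xi_0)''|\le C\tau\beta,\qquad \int|R|\le C\beta(|\rho|+\tau). \tag{13}
$$

Differentiating $|U|^2$ in (12) gives

$$
\sup|U|\le\int|R|,\qquad \mu\gamma\int|U/Z|^2\le\Big(\int|R|\Big)^2 .
$$

Moreover, $w/Z=U/(\mu Z)+O(1)$. Choose $C_1$ so that $|Z|\ge|\rho|/2$ when $|\rho|\ge C_1\tau$. For those $\rho$, the first estimate gives $w/Z=O(1)$. For the remaining $\rho$ we use the second estimate. The result is

$$
\mathcal I\le Cc_\lambda^{-1}\big(\gamma+\mu^{-3}\beta^2\tau^3\big)\le C\tau^2 .
$$

For large $\lambda$, continuity shows that $\mathcal I\le\tau$ holds on all of $[0,t_*]$. This proves (i).

**Step 4. The stored energy.** Let $t_*=\tau$. Then $\mu w(\tau)=U(\tau)$. We claim that

$$
\int_0^\tau|(\phi\xi_0)''-\ddot\phi_1|\le C\tau . \tag{14}
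$$

The contribution of $\phi_2$ is $O(\tau)$. The function $\phi_1$ vanishes before $\tau/3$, and (11) applies on $[\tau/3,2\tau/3]$. After $2\tau/3$, $\phi_1$ is affine, and repeated integration by parts shows that $|\dot\phi_1|+|\phi_1|/\tau$ is smaller than any power of $1/\lambda$. This proves (14).

The transition factor of (12) satisfies

$$
\Big|e^{-\mu\int_t^\tau Z^{-1}}-e^{-i\mu(\tau-t)/\rho}\Big|\le\min\{2,\;C\lambda\tau/\rho^2\}.
$$

After multiplication by $|\rho|\beta$, this error is at most $C\beta\sqrt{\lambda\tau}\le C\tau$. Write $\hat\sigma(\varpi)=\int\sigma(\theta)e^{i\varpi\theta}d\theta$. Equations (12)–(14) now give, uniformly in $r$,

$$
\mu|w(\tau)|=\frac{\beta|\rho|}{2}\Big|\alpha\,\hat\sigma\big(\tfrac\lambda\rho+\lambda^3\big)+\bar\alpha\,\hat\sigma\big(\tfrac\lambda\rho-\lambda^3\big)\Big|+O(\tau). \tag{15}
$$

Define $m_r(t)=|w|^2/(2\mu c_\lambda)$ and $J_\pm=\{r:\ \frac12\lambda^{-2}\le\pm\rho\le2\lambda^{-2}\}$. The error in (15) changes $\sqrt{m_r}$ by $O(\tau\lambda^{9/2}/\beta)=O(\lambda^{-3/2})$.

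On $J_\pm$, the substitution $\varpi=\lambda/\rho$ gives $\rho^2|d\rho|=\lambda^3\varpi^{-4}|d\varpi|$. The function $\hat\sigma$ decays rapidly and $\int|\hat\sigma|^2=2\pi$. Hence the square of the main term in (15) has integral $\frac\pi2\beta^2\lambda^{-9}(|\alpha|^2+o(1))$ over each of $J_\pm$. Outside these sets, both arguments of $\hat\sigma$ have modulus at least $\lambda^3/2$. Consequently,

$$
\int_{J_\pm}m_r(\tau)\,dr=|\alpha|^2+o(1),\qquad \int_{J\setminus(J_+\cup J_-)}m_r(\tau)\,dr=o(1). \tag{16}
$$

**Step 5. Release of the energy.** For $t\ge\tau$, (9) and (10) give

$$
\dot m_r=-2\mu\gamma|Z|^{-2}m_r,\qquad N=-e^{-2\lambda t}\frac{d}{dt}\int_Jm_r\,dr .
$$

Together with (i) and (16), this proves (ii).

Suppose that $\dot\psi\le-\ell$ on $[0,h]$. For $r\in J_+$, the function $\psi$ crosses $[r-\gamma,r+\gamma]$ between the times $\tau$ and $3/(\ell\lambda^2)$. The crossing lasts at least $\gamma/C$, so it multiplies $m_r$ by at most $e^{-\mu/C}$. Up to that time, $e^{-2\lambda t}=1-o(1)$.

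For $r\in J_-$, we have $|Z|\ge\lambda^{-2}/2$ on $[0,h]$. Thus $m_r$ loses at most the fraction $8\mu\gamma\lambda^4h=o(1)$. Now (16) gives (iii). The case $\dot\psi\ge\ell$ is symmetric.

**Step 6. A finite bank.** Fix $\lambda$; constants in this step may depend on it. For $r\in J$ and $\Omega\ge2\lambda/\gamma$, consider

$$
\dot\xi=\Omega(W-Z\xi),\qquad \dot W=-\lambda W-\mu\xi+\mu e^{-\lambda t}s_0 .
$$

In the variables $a=(\xi/\sqrt\Omega,W/\sqrt\mu)$ this is a band with $b=(\sqrt\Omega,0)^\top$ and envelope $v\xi$. Differentiating $|a|^2$ gives $W=O(e^{-\lambda t})$. The first equation then gives $\xi=O(e^{-\lambda t})$. Both bounds are uniform in $\Omega$.

The defect $W-Z\xi$ satisfies

$$
(W-Z\xi)'=-\Omega Z(W-Z\xi)+\dot W-\dot Z\xi,
$$

so it is $O(\Omega^{-1}e^{-\lambda t})$. Therefore $e^{\lambda t}W$ solves (9) up to a forcing $O(1/\Omega)$. Nonexpansiveness gives $e^{\lambda t}\xi=w/Z+O((1+t)/\Omega)$. It also shows that $w/Z$ is Lipschitz in $r$, and in $\psi$ for the supremum norm, with constant $O(1+t)$.

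Replace (10) by a fine Riemann sum, absorb the weights into the sources, and take $\Omega$ large. If $\delta_\lambda$ is small, the output of this bank along $\psi$ differs by at most $\lambda^{-1}e^{-t}$ from (10) evaluated along

$$
\tilde\psi(t)=\psi(t)-\int_0^{\min(t,t_*)}E,\qquad t\ge0 .
$$

The function $\tilde\psi$ satisfies the hypotheses of Steps 1–5 with $2C_0$ and $\ell/2$ in place of $C_0$ and $\ell$. All the conclusions follow. □

## 6 Synthesis of Nonlinear Impulses

Fix sampling times $\theta_1<\dots<\theta_n<0$. A *law* is a symmetric-matrix-valued Lipschitz function of $q(\theta_1),\dots,q(\theta_n),q(0)$.

**Definition 3.** A law $G$ is *realizable* if, for all $c,D,\delta>0$ and $h\in(0,1]$, there is a bank with sources supported in $[\theta_1,h]$ whose output has the following properties along every path.

- **(R1)** $\operatorname{tr}X(t)\le\delta e^{-|t|}$ for $t\notin[0,h]$.
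- **(R2)** If $|\ddot q-g(q)[X]|\le D$ on $[0,t]$, with $t\le h$, then $\int_0^t\operatorname{tr}X\le c\operatorname{tr}G+\delta$. If $t=h$, then also $|\int_0^hX-cG|\le\delta$.

Condition (R2) concerns only paths that obey Newton's equation with the bank connected. This is what allows the bank to use the plant as an amplifier.

By (R1), it suffices to check the definition for small $h$. Constant laws in $\mathbb S_+$ are realizable by bands with $b=0$.

Time-shifted banks with nonoverlapping slots can be joined. Indeed, in each slot the others exert an arbitrarily small force by (R1), which is absorbed by replacing $D$ with $D+1$. Using two short consecutive slots shows that the realizable laws form a convex cone.

### 6.1 Squaring

For $v$ and $\psi$ as in Section 5, define

$$
\Pi(q)[X]=\nabla\psi^\top g(q)[X],\qquad \Gamma=\tfrac12\nabla\psi^\top M^{-1}\nabla\psi .
$$

Then $\Pi[vv^\top]=-\Gamma\le0$, and $|\Pi|+|g[vv^\top]|\le C\sqrt\Gamma$ on $\mathcal Q_0$. Under the hypothesis of (R2),

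$$
\ddot\psi=\Pi(q)[X]+O(1), \tag{17}
$$

with a bound independent of the bank.

**Proposition 1.** *Let $S$ be a law of one of the following types:*

*(a) $S=\big(w^\top\Psi(q(\theta_j))w\big)\,vv^\top$ for some real vector $w$ and some $j$;*

*(b) $S=G_+-G_-$, with $G_\pm$ realizable.*

*Then $\big(\Pi(q(0))[S]\big)^2vv^\top$ is realizable.*

*Proof.* Write $\alpha_0=\Pi(q(0))[S]$. We first construct an input bank, with output $X_{\rm in}$, to be joined to the bank of Lemma 2. It will have three properties:

- Outside $[0,\tau]$, it satisfies the bound in (R1) with any prescribed tolerance.
- As long as the hypothesis of (R2) holds for the joined bank, $\int\operatorname{tr}X_{\rm in}=o(1)$ within $[0,\tau]$.
- On the same interval, (8) holds with $\alpha$ as close to $\alpha_0$ as prescribed and with $C_0$ independent of $\lambda$.

**Input of type (a).** Put $T(\bar u,u)=\frac12(\bar uu^\top+u\bar u^\top)\,u^\top\Psi(q(\theta_j))w$ for real vectors $\bar u,u$. Expansion gives

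$$
S=T(v,v+w)+T(-v,v)+T(-v,w)+T(-w,v).
$$

For each of the four terms use the band

$$
\dot a=-a+i\Omega_0u^\top\Psi\xi,\qquad \xi=ua+s,
$$

which has the form (6) after rescaling $a$.

First apply $s=-i\varsigma(t)w$, where $\varsigma\ge0$ is a smooth bump just after $\theta_j$. Let $c_0=\Omega_0\int e^t\varsigma\,dt$. If $\Omega_0$ and the support of $\varsigma$ are small, variation of constants shows that $a(0)/c_0$ is uniformly close to $u^\top\Psi(q(\theta_j))w$. Scaling $\varsigma$ down leaves this ratio unchanged and makes the output as small as required. These choices are made before $\lambda$.

Next apply $s=c_0^{-1}\beta\tau^{-1}\sigma_\tau e^{-i\nu t}\bar u$. This signal has size $O(\lambda^6)$, and $a(t)-a(0)=O(\beta)$ on $[0,\tau]$. On that interval the output is

$$
\beta\tau^{-1}\sigma_\tau\operatorname{Re}\Big(\frac{a(0)}{c_0}e^{i\nu t}\Big)\frac{\bar uu^\top+u\bar u^\top}{2}+\frac{\beta^2}{2c_0^2\tau^2}\sigma_\tau^2\,\bar u\bar u^\top+O(1).
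$$

Its integral is $o(1)$ because $\beta^2/\tau=\lambda^{-6}$. Freezing $\Pi$ at $t=0$ costs $O(\tau\lambda^{12})$. Summing the four terms and using (17) gives (8), with $E=0$, $B_1=0$ and $B_2=o(1)$.

**Input of type (b).** Let $G_\pm(t)$ denote the laws evaluated on the path shifted by $t$. The desired input is

$$
X_{\rm id}=\beta\tau^{-1}\sigma_\tau\big[(1+\cos\nu t)G_+(t)+(1-\cos\nu t)G_-(t)\big].
$$

Fix $\lambda$ and the amplifier first. Partition $[0,\tau]$ into small cells. In the two halves of each cell, realize $G_+$ and $G_-$, multiplied by the integrals of their coefficients over the cell. Design these banks with a constant $D$ that also covers the amplifier force, which is bounded over all paths.

By (R2), $\int_0^t(X_{\rm in}-X_{\rm id})$ tends to zero uniformly as the mesh and the tolerances tend to zero. The trace bound in (R2) controls the last, incomplete cell. Since $\Pi(q(t))$ is Lipschitz, integration by parts shows that

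$$
E(t)=\int_0^t\Pi(q)[X_{\rm in}-X_{\rm id}]
$$

can be made smaller than $\delta_\lambda$. Freezing $\Pi$ and $G_\pm$ at $t=0$ costs $O(\beta)$. Thus (8) holds with $\alpha=\alpha_0$, $B_1=O(\beta)$ and $B_2=0$. The integral of $\operatorname{tr}X_{\rm in}$ is $O(\beta)$.

**Removing the velocity condition.** Both types are preserved by positive scaling, so we may take $c=1$. Given $\delta$, choose $\Gamma_0>0$ such that $\Gamma(q(0))<\Gamma_0$ implies $\alpha_0^2\le\delta$. Choose an integer $L\ge\sup\alpha_0^2/\delta$, $L\geq 1$, and set $\ell=\Gamma_0\delta/(8L)$.

Divide $[0,h]$ into $2L$ equal slots. In each odd slot, apply the constant impulse $(\delta/L)vv^\top$ by a band with $b=0$. In each even slot, run the amplifier with an input for $S/\sqrt L$. Choose first $h$, then the input accuracy, and then $\lambda$, so that:

- $\Gamma$ varies by at most $\Gamma_0/2$ on $[0,h]$;
- each ripple amplitude satisfies $\big||\alpha|^2-\alpha_0^2/L\big|\le\delta/L$;
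- each error $o(1)$ in Lemma 2 is at most $\delta/L$, and the tails sum to less than the bound in (R1);
- the input banks have total impulse at most $\delta$;
- the input banks and the bounded term of (17) contribute at most $\ell$ to $\int|\ddot\psi|$.

Suppose that $\Gamma(q(0))\ge\Gamma_0$. The amplifiers can only decrease $\dot\psi$, and each odd slot decreases it by at least $4\ell$. Hence values of $\dot\psi$ in different even slots differ by at least $3\ell$. At most one even slot can therefore contain a time with $|\dot\psi|\le\ell$.

Lemma 2(iii) applies to all other complete even slots. The exceptional slot, and an incomplete last slot, each contribute $O(\delta)$ by (i) and (ii). This gives (R2) with error $O(\delta)$.

If $\Gamma(q(0))<\Gamma_0$, then $\alpha_0^2\le\delta$, and (i) and (ii) bound the total impulse by $O(\delta)$. Since $\delta$ was arbitrary, the proof is complete. □

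### 6.2 Arbitrary continuous laws

Write $\mathbf y=(\Psi(q(\theta_1)),\dots,\Psi(q(\theta_n)))$ and $\mathcal Y=\Psi(\mathcal Q_0)^n$.

**Proposition 2.** *For every continuous $K:\mathcal Y\to\mathbb S_+$ and every $\delta>0$ there is a realizable law $G$ such that, on all paths,*

$$
\big|g(q(0))[G-K(\mathbf y)]\big|\le\delta,\qquad \operatorname{tr}G\le\operatorname{tr}K(\mathbf y)+\delta .
$$

*Proof.* A partition of unity approximates $K$ uniformly by a finite sum of terms $k(\mathbf y)vv^\top$, with $k\ge0$ continuous and $v$ constant. It suffices to treat one term.

Write $\Gamma=\Gamma(q(0))$. Let $\mathcal K$ be the cone of polynomials $P(\Gamma,\mathbf y)$ for which $Pvv^\top$ is realizable, and put $\mathcal L=\mathcal K-\mathcal K$. We know that $1\in\mathcal K$, and Proposition 1 gives

$$
\Gamma^2(w^\top\mathbf y_jw)^2\in\mathcal K,\qquad P\in\mathcal L\ \Rightarrow\ \Gamma^2P^2\in\mathcal K .
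$$

By polarization, $\Gamma^2PP'\in\mathcal L$ for $P,P'\in\mathcal L$. Thus $\Gamma^2\mathcal L$ is an algebra contained in $\mathcal L$. It contains $\Gamma^2$ and every $\Gamma^4(w^\top\mathbf y_jw)^2$.

The matrices $\mathbf y_j$ are positive definite, so this algebra separates the points of $(0,\max\Gamma]\times\mathcal Y$. It has no common zero there. By the Stone–Weierstrass theorem, it is dense among the continuous functions that vanish at $\Gamma=0$.

For $\vartheta>0$, choose $P$ in the algebra close to $\sqrt{k(\mathbf y)}\,\Gamma/(\Gamma^2+\vartheta^2)$. Then $G=\Gamma^2P^2vv^\top$ is realizable and uniformly close to

$$
\frac{\Gamma^4}{(\Gamma^2+\vartheta^2)^2}\,k(\mathbf y)\,vv^\top .
$$

The scalar prefactor is at most one, which gives the trace bound. Since $|g[vv^\top]|\le C\sqrt\Gamma$, replacing the prefactor by one changes the force by $O(\sqrt\vartheta)$. □

## 7 Regulation and Tracking Design

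*Proof of Theorems 1 and 2.* The circuit will implement an impulsive Euler scheme for (4). The controller state is reset periodically, so that each impulse depends on finitely many samples.

**Step 1. Blocks.** For Theorem 1 there is a single block $[0,T]$.

For Theorem 2, decrease $\varepsilon$ so that the $\varepsilon$-neighborhood of the reference lies in a compact subset of the state space. Choose $\rho\le\varepsilon/4$ such that solutions starting at any time within $\rho$ of the reference stay within $\varepsilon/4$ of it and converge uniformly. By compactness of $\mathcal D$ and uniform stability, there is $T$ after which these solutions, and those from $\mathcal D\times\{\chi_0\}$, remain within $\rho/2$ of the reference.

A *block solution* is a solution of (4) of one of two kinds. It either runs on $[0,T]$ from $\mathcal D\times\{\chi_0\}$, or runs on $[lT,(l+1)T]$, $l\ge1$, from $(z,\chi^\star(lT))$ with $|z-z^\star(lT)|\le\rho$.

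All block solutions lie in one compact set. Choose $\mathcal C$ containing the mechanical projection of that set in its interior, and choose $\mathcal C_0$ as in Lemma 1. Multiplying by a cutoff outside a neighborhood of that set, we may assume that $F$ and $\mathsf X$ are bounded and globally Lipschitz in $(\chi,Y)$.

**Step 2. Measurements.** Let $\Delta=T/n_0$, with $n_0$ a large integer, and $t_j=j\Delta$. Under Assumption 1(a), put $\hat Y_j=\Psi(q(t_j-\Delta/4))$ and $X_0=0$.

Under Assumption 1(b), take the input $X_0$ for the set $\mathcal C_0$ and the duration $\Delta/2$. The pairs of states in $\mathcal C_0$ at distance at least $\Delta$ form a compact set. Hence finitely many output samples in $(0,\Delta/2)$ separate all these pairs by a positive margin.

The separation persists if $X_0$ is replaced by an $L^1$-close input $\frac12\sum_ks_ks_k^\top$ of size $O(\Delta)$, with real smooth $s_k$ supported in $(0,\Delta/2)$. Such an input is the output of a bank with $b=0$.

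Cover the set of sample vectors by finitely many balls, centered in that set, with radii below the margin. Use a subordinate partition of unity to average states corresponding to the centers. This gives a Lipschitz function of the samples that returns the initial state within $\Delta$. Apply $X_0$ in the second half of every interval $[t_{j-1},t_j]$, and let $\hat Y_j$ be the resulting estimate.

**Step 3. The bank.** Set $\chi_1=\chi_0$. For $j\ge1$ define

$$
K_j=\int_{t_j}^{t_{j+1}}\mathsf X(t,\chi_j,\hat Y_j)\,dt,\qquad \chi_{j+1}=\chi_j+\int_{t_j}^{t_{j+1}}F(t,\chi_j,\hat Y_j)\,dt .
$$

For Theorem 2, reset $\chi_j$ to $\chi^\star(t_j)$ whenever $j$ is a multiple of $n_0$.

Each $K_j$ is a function of finitely many samples of $\Psi(q)$ taken in $(0,t_j)$. Relative to $t_j$, only finitely many sampling patterns occur. For each pattern, the functions $K_j$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, all the $K_j$ lie within $\Delta^2$ of a finite list of functions.

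Apply Proposition 2, with accuracy $\Delta^2$, to each function in the list. Realize the resulting laws with $c=1$, $h=\Delta/2$, a small tolerance $\delta$, and $D=\max_{\mathcal C_0}|f|+D_0+1$. This produces a finite library of banks.

Take $n_1$ copies of the library. At step $j$, excite the appropriate bank in copy $j\bmod n_1$, with its sources shifted by $t_j$. Let $X_j$ be the output that this excitation would produce alone. The bands are linear and uniformly exponentially stable. The cross terms between different excitations of the same copy therefore sum to at most $\delta$ when $n_1$ is large.

Including the bands for $X_0$, we obtain one finite bank. Its sources vanish for $t\le0$ and are bounded, with bounded derivatives. Its output satisfies

$$
\Big|X-X_0-\sum_jX_j\Big|\le\delta
$$

along every path. Apply Lemma 1 to this bank.

**Step 4. Error estimate.** Consider a closed-loop solution up to the first time that $z$ leaves $\mathcal C$, and let $\bar z$ be given by Lemma 1. Evaluate all samples along $\bar q$. The constants below are independent of $\Delta$, and $\delta$ is chosen after $\Delta$ and the estimator.

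By (R1), the outputs $X_j$ outside their own slots sum to $O(\delta/\Delta)$. This has two consequences. First, the hypothesis of (R2) holds in every slot. Second, in the second half of each interval the motion is arbitrarily close to the one generated by $X_0$ alone. Hence $\hat Y_j=Y(\bar z(t_j))+O(\Delta)$.

The trace bound in (R2) gives $|\bar z(t)-\bar z(t_j)|=O(\Delta)$ within each step, including an incomplete one. With $\bar z_j=\bar z(t_j)$, (R2) and Proposition 2 yield, between resets,

$$
\begin{aligned}
\bar q_{j+1}&=\bar q_j+\Delta\dot{\bar q}_j+O(\Delta^2),\\
\dot{\bar q}_{j+1}&=\dot{\bar q}_j+\int_{t_j}^{t_{j+1}}\Big(f(\bar z_j)+g(\bar q_j)\big[\mathsf X(t,\chi_j,Y(\bar z_j))\big]\Big)dt+O(\Delta^2),\\
\chi_{j+1}&=\chi_j+\int_{t_j}^{t_{j+1}}F(t,\chi_j,Y(\bar z_j))\,dt+O(\Delta^2).
\end{aligned}
$$

The omitted step $j=0$ costs $O(\Delta)$. By the discrete Gronwall inequality, $\bar z$ stays within $O(\Delta)$ of the corresponding block solution. For small $\Delta$ and $\delta$, the state $z$ cannot leave $\mathcal C$ during the block. This proves Theorem 1.

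For Theorem 2, make this error and $|z-\bar z|$ smaller than $\rho/4$. Each block then ends with $\bar z$ within $\rho$ of $z^\star$, so the argument applies to the next block. For $t\ge T$ we obtain $|z-z^\star|\le\varepsilon/2$ and $|z_{\tt d}-z^\star|\le\varepsilon/4$. Thus (5) holds for all $t\ge0$. Boundedness follows from Lemma 1. □

## 8 Applications

In both devices of [1], $\Psi$ is injective, so Assumption 1(b) holds. Theorem 2 therefore applies to any feedback with the regularity of Section 3.1 that uniformly asymptotically stabilizes a motion contained in a compact set. We give target laws with explicit domains of attraction.

### 8.1 Micro-electro-mechanical optical switch

For $q>-c_0$, the model is

$$
m\ddot q+R_{\tt m}\dot q+V'(q)=\frac{X}{2c_1(q+c_0)^2},\qquad V'=a_1q+a_2q^3,
$$

with positive parameters.

**Corollary 1.** *Let $q^\star\in C^2$ be bounded together with its first two derivatives. Suppose that*

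$$
e_0\triangleq c_0+\inf q^\star>0,\qquad F^\star\triangleq m\ddot q^\star+R_{\tt m}\dot q^\star+V'(q^\star)\ge F_0>0 .
$$

*For each compact set of initial states with $q(0)-q^\star(0)>-e_0$, and all $\varepsilon,r_0>0$, some passive linear controller achieves $\limsup_{t\to\infty}|z-z^\star|\le\varepsilon$ whenever $|x(0)|\le r_0$.*

*Proof.* Put $e=q-q^\star$, and let $K$ bound $V''$ on $[-c_0,\sup q^\star]$. Choose a smooth $U$ on $(-e_0,\infty)$ that tends to infinity at both ends and satisfies

$$
eU'(e)>0\ \ (e\neq0),\qquad U'\le F_0,\qquad U'(e)\le Ke\ \ (e\le0).
$$

The force $F^\star+V'(q)-V'(q^\star)-U'(e)$ is nonnegative, so it corresponds to some $\mathsf X\ge0$. It gives $m\ddot e+R_{\tt m}\dot e+U'(e)=0$. By LaSalle's principle, the origin is asymptotically stable and attracts the whole domain of this equation. Cut off the law outside a sufficiently large energy sublevel set and apply Theorem 2. □

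### 8.2 Magnetic levitation system

For $q<c$, the model is

$$
m\ddot q=-b+\frac{x^2}{2k},\qquad \dot x=-\frac{R_{\tt e}}{k}(c-q)x+u,
$$

with positive parameters. Put $\mathsf g=b/m$. Since $\ddot q\ge-\mathsf g$, every input leads to contact with the magnet unless the initial state lies in

$$
\mathcal S=\Big\{(q,\dot q):\ q+\frac{\max(\dot q,0)^2}{2\mathsf g}<c\Big\}.
$$

**Corollary 2.** *For every $q_{\tt d}<c$, every compact $\mathcal D\subset\mathcal S$, and all $\varepsilon,r_0>0$, some passive linear controller avoids contact and achieves $\limsup_{t\to\infty}|(q-q_{\tt d},\dot q)|\le\varepsilon$ whenever $z(0)\in\mathcal D$ and $|x(0)|\le r_0$.*

*Proof.* For $0<a<\mathsf g/3$ and $K>0$, take the target

$$
\ddot q=-a\tanh(q-q_{\tt d})-(\mathsf g-a)\tanh(K\dot q).
$$

It corresponds to $\mathsf X=2km(\mathsf g+\ddot q)\ge0$. The energy $\frac12\dot q^2+a\log\cosh(q-q_{\tt d})$ shows that $(q_{\tt d},0)$ is globally asymptotically stable on $\mathbb R^2$. It remains to exclude contact.

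Choose $a$ small and $c'\in(q_{\tt d},c)$ such that $q+\max(\dot q,0)^2/(2(\mathsf g-3a))<c'$ on $\mathcal D$. For large $K$, we have $\ddot q\le-(\mathsf g-3a)$ whenever $\dot q\ge K^{-1/2}$. Thus the trajectory enters the invariant set $\{\dot q\le K^{-1/2}\}$ before reaching $c'$. After any later upward crossing of $c'$, the energy bound gives

$$
q\le c'+\frac1{2Ka\tanh(c'-q_{\tt d})},
$$

which is less than $c$ for large $K$. Theorem 2 applies. □

**Remark 2.** The energy-storing elements of the circuit are indispensable here. Consider $u=-K_{\tt c}y+u_0(t)$ with $K_{\tt c}\ge0$ and any source. For two solutions, let $\delta q,\delta x$ be their differences and $\bar q$ their mean position. The function

$$
W=m\,\delta q\,\delta\dot q-\frac{(\delta x)^2}{2(R_{\tt e}+K_{\tt c})}
$$

satisfies $\dot W=m(\delta\dot q)^2+(c-\bar q)(\delta x)^2/k\ge0$. If $\delta x(0)=0$ and $\delta q(0)\delta\dot q(0)>0$, then $(\delta q)^2$ grows at least linearly for as long as both solutions exist. Hence no source alone keeps an open set of initial mechanical states bounded and free of contact.

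## 9 Concluding Remarks

For the model (2), weak coupling does not restrict the mechanical motions that control by interconnection can approximate, once a time-varying source is allowed. On compact sets, a passive linear time-invariant circuit reproduces every locally Lipschitz feedback from the electrical variables, and every such state feedback under Assumption 1(b). With a uniformly asymptotically stable target, the approximation holds for all time.

The tolerance is arbitrary but positive. The circuit starts at rest, and the electrical variables follow a pulsed alternating waveform rather than the target's electrical trajectory. The construction uses very large orders, frequencies and amplitudes, and it gives no useful margin against noise. Determining how small these resources can be for a given feedback law remains open.

## References

[1] N. Javanmardi, P. Borja, M. J. Yazdanpanah, J. M. A. Scherpen. Energy-based control approaches for weakly coupled electromechanical systems. arXiv:2407.08646, 2024.

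[2] R. Ortega, A. J. van der Schaft, I. Mareels, B. Maschke. Putting energy back in control. *IEEE Control Systems Magazine* 21(2), 2001.

[3] D. H. S. Maithripala, J. M. Berg, W. P. Dayawansa. A port-controlled Hamiltonian approach to control of an electrostatic MEMS actuator. *ASME IMECE*, 2003.

[4] H. Rodríguez, R. Ortega. Stabilization of electromechanical systems via interconnection and damping assignment. *Int. J. Robust Nonlinear Control* 13, 2003.

[5] A. Bobtsov, A. Pyrkin, R. Ortega, A. Vedyakov. State observers for sensorless control of magnetic levitation systems. arXiv:1711.02733, 2017.

[6] B. V. Jayawant. Electromagnetic suspension and levitation. *Rep. Prog. Phys.* 44, 1981.

[7] S. Park. *Low Voltage Electrostatic Actuation and Displacement Measurement through Resonant Drive Circuit.* PhD thesis, University of Waterloo, 2011.

[8] T. Corbitt et al. An all-optical trap for a gram-scale mirror. *Phys. Rev. Lett.* 98, 150802, 2007.

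[9] M. Aspelmeyer, T. J. Kippenberg, F. Marquardt. Cavity optomechanics. *Rev. Mod. Phys.* 86, 2014.

[10] J. J. Slim, E. Verhagen. Strong nanomechanical Duffing nonlinearity and interactions induced through cavity optomechanics. arXiv:2605.18289, 2026.

[11] X. Guo, J. Drost, F. van der Laan, J. J. Slim, M. Serra-Garcia, E. Verhagen. Programming nanomechanical computation with light. arXiv:2605.26319, 2026.

[12] C. C. Wanjura, F. Marquardt. Fully nonlinear neuromorphic computing with linear wave scattering. *Nature Physics* 20, 2024.

[13] S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25, 1980.

[14] S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.

[15] A. A. Agrachev, A. V. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.* 7, 2005.

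[16] R. Bott, R. J. Duffin. Impedance synthesis without use of transformers. *J. Appl. Phys.* 20, 1949.
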